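# On the largest input sets of model-free safety filters for higher-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) for a known system admits a half-space of inputs. The model-free CBF of Lanza, Köhler, Dennstädt, Berger and Worthmann admits a line segment. We determine how far this gap can be closed for their class of locally Lipschitz systems with $m$ inputs and outputs, known relative degree, stable internal dynamics and unknown positive definite input matrix. We construct a time-varying filter that admits cones of half-angle arbitrarily close to $90^\circ$. For $m\ge2$, a second filter leaves one input direction entirely unconstrained; for $m=2$ it is one explicit linear inequality. Both filters keep a safety margin that is uniform over all admitted inputs. In contrast, every smooth filter that leaves two directions unconstrained fails for some system of the class, even if the filter has a finite-dimensional internal state. Hence, for smooth references and funnels, a smooth model-free half-space filter exists if and only if $m\le2$.

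## 1. Introduction

A safety filter names a set of inputs from which another controller may choose freely. The larger this set, the less the filter interferes. For a known system with $m$ inputs, a control barrier function (CBF) imposes one linear inequality and so leaves $m-1$ input directions unconstrained [3]. The model-free CBF of Lanza et al. [1] works for an entire class of unknown systems of arbitrary relative degree, but it leaves only a scalar gain to the user. This paper asks how much of that loss is unavoidable.

**Related work.** The construction in [1] extends the relative-degree-one result [2] by means of funnel control [7, 8]. In both papers the admitted inputs form a segment along the gradient of the barrier function. Recent work enlarges the class of funnel shapes, still with a prescribed feedback [9]. Larger input sets have been obtained from information about the system. A nominal model with sector-bounded input uncertainty gives a second-order cone constraint [4]. Linear constraints can be learned from data [5] or built from online estimates [6]. For robots, model-free velocity filters and energy-based barriers are available [18, 19]. We are not aware of earlier results on the largest input sets that are safe for the whole class of [1].

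Our proofs use several classical ideas. Searching a dense family of candidates goes back to Mårtensson [10], moving families of switching surfaces appear in [11], and oscillating gains are due to Nussbaum [12]. We also use Ważewski's principle [13], cone estimates for invariant manifolds [14], and a parametric form of Lobry's observation that generic pairs of vector fields are bracket generating [15].

**Contribution.** For the class of [1] and every relative degree, we prove the following.

- If one barrier function is to certify all systems, the direction used in [1] is the only one in which the input may be arbitrarily large, wherever the barrier depends on the input (Proposition 6).
- Safety itself allows much more. A time-varying filter admits cones of any half-angle below $90^\circ$ (Theorem 8).
- For $m\ge2$, one input direction can be left entirely free. For even $m$ the filter is explicit and contains the set of [1]. For $m=2$ it is a half-plane (Theorem 9).
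- No smooth filter can leave two directions free, whatever its domain and its finite-dimensional internal state (Theorem 11).

In the two constructions, the surface that stops the state depends on the unknown system. The filter never identifies it.

**Nomenclature.** We write $[N]=\{1,\dots,N\}$. Norms are Euclidean, $\mathbb B$ is the open unit ball of $\mathbb R^m$, and $\mathbb S$ is its boundary. Smooth means $C^\infty$, and smoothly extendable at $t=0$. For vector fields, $\operatorname{ad}_XY=DY\,X-DX\,Y$.

## 2. System class and control objective

We study the systems

$$
\dot\xi_i=\xi_{i+1}\ \ (i\in[r-1]),\qquad \dot\xi_r=f(\xi,\eta)+g(\xi,\eta)u,\qquad \dot\eta=Q(\xi,\eta). \tag{1}
$$

Here $u\in\mathbb R^m$ is the input, $y=\xi_1\in\mathbb R^m$ is the output, $\xi=(\xi_1,\dots,\xi_r)$ is measured, and $\eta\in\mathbb R^q$ is not. The numbers $r$ and $m$ are known. The dimension $q$ and the locally Lipschitz maps $f,g,Q$ are unknown. The following assumptions are those of [1].

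**Assumption 1.** For each $c_0>0$ there is $\bar q>0$ such that the solution of $\dot\eta=Q(\xi,\eta)$ is global and bounded by $\bar q$ whenever $\xi\in L^\infty(\mathbb R_{\ge0};\mathbb R^{rm})$ and $\|\eta(0)\|+\|\xi\|_\infty\le c_0$.

**Assumption 2.** $\langle v,g(\xi,\eta)v\rangle>0$ for all $(\xi,\eta)$ and all $v\ne0$.

**Assumption 3.** The reference satisfies $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0};\mathbb R^m)$. The funnel functions satisfy $\psi_k\in W^{1,\infty}(\mathbb R_{\ge0};\mathbb R)$ and $\inf\psi_k>0$ for $k\in[r]$.

Assumption 3 is in force throughout.

### 2.1. Control objective

The output must satisfy $\|y-y_{\rm ref}\|<\psi_1$. Following [1], put $\phi(z)=z/(1-\|z\|^2)$, $\beta_0=0$, and

$$
\beta_k(t,\xi)=\frac{\xi_k-y_{\rm ref}^{(k-1)}(t)}{\psi_k(t)}+\phi\big(\beta_{k-1}(t,\xi)\big),\qquad k\in[r]. \tag{2}
$$

The output constraint holds on the set $\mathcal D$ of all $(t,\xi)$ with $\|\beta_k\|<1$ for every $k\in[r]$. We abbreviate $z=\beta_r$ and $b=\frac12(1-\|z\|^2)$. The inputs admitted in [1] are

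$$
\mathcal U(t,\xi)=\Big\{-\frac{\lambda z}{\psi_r(t)\,b}\ \Big|\ \lambda\in[\underline\lambda,\overline\lambda]\Big\},\qquad 0<\underline\lambda\le\overline\lambda. \tag{3}
$$

**Definition 4.** A *filter* assigns to each $(t,\xi)\in\mathcal D$ a nonempty set $\mathcal V(t,\xi)\subseteq\mathbb R^m$ that does not depend on $f,g,Q$. A *trajectory* is a Carathéodory solution of (1) on some interval $[0,\omega)$, $\omega\le\infty$, with locally integrable input and $(t,\xi(t))\in\mathcal D$. It is *admissible* if $u(t)\in\mathcal V(t,\xi(t))$ almost everywhere.

The filter is *safe* if, for each system satisfying Assumptions 1 and 2 and each initial value with $(0,\xi(0))\in\mathcal D$, there is $\rho<1$ such that $\|z\|\le\rho$ along all admissible trajectories.

A safe filter gives the guarantees of [1, Thm. 12]. Take a policy $\mu(t,\xi)\in\mathcal V(t,\xi)$ that is measurable in $t$, continuous in $\xi$, and bounded on each set $\{\max_k\|\beta_k\|\le\rho\}$ with $\rho<1$. By Lemma 7 below, the closed-loop solutions stay in such a set and have bounded internal state. They are therefore global and have bounded input.

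The filters we construct have the form

$$
\mathcal V(t,\xi)=\{u\in\mathbb R^m\mid\langle a,u\rangle+\|Pu\|\le c\}, \tag{4}
$$

where the vector $a$, the matrix $P$ and the scalar $c$ are smooth functions of $(t,z)\in\mathbb R_{\ge0}\times\mathbb B$. We call (4) a *conic filter* if the inequality is satisfied strictly by a smooth $\mu_0(t,z)$ that is bounded on $\mathbb R_{\ge0}\times\{\|z\|\le\rho\}$ for each $\rho<1$. In that case

$$
\mathcal V\supseteq\mu_0+\{v\mid\langle a,v\rangle+\|Pv\|\le0\}.
$$

A conic filter with $P=0$ is a *half-space filter*. This is the type of constraint in the usual CBF quadratic program.

**Definition 5.** A set-valued map $\mathcal V$ on a relatively open set $\Omega\subseteq\mathbb R_{\ge0}\times\mathbb R^n$ has *$k$ free directions* if each $x^*\in\Omega$ satisfies at least one of the following conditions.

- **(F1)** Near $x^*$ there are smooth maps $\mu,X_1,\dots,X_k$ into $\mathbb R^m$, with the $X_i$ pointwise linearly independent, such that $\mu+\operatorname{span}\{X_1,\dots,X_k\}\subseteq\mathcal V$.
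- **(F2)** Each $u\in\mathbb R^m$ belongs to $\mathcal V(x)$ for all $x$ in a neighborhood of $x^*$, which may depend on $u$.

Condition (F2) covers the points where a constraint is switched off. If $y_{\rm ref}$ and the $\psi_k$ are smooth, a half-space filter has $m-1$ free directions: (F1) holds where $a\neq0$, and (F2) holds where $a=0$, since $c>0$ there. The set (3) has none.

### 2.2. Filters certified by a common barrier function

One might try to enlarge (3) by choosing a better barrier function. This cannot add any unbounded direction.

**Proposition 6.** *Let $B(t,\xi)$ be continuously differentiable, and fix a point at which $p=\nabla_{\xi_r}B\ne0$. Suppose that for every system $y^{(r)}=gu$ with constant symmetric positive definite $g$ there is a function $\alpha$ such that all $u\in\mathcal V(t,\xi)$ satisfy $\dot B\ge-\alpha(B)$ at this point. Then every half-line in $\mathcal V(t,\xi)$ points in the direction $p$.*

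*Proof.* The direction $v\neq0$ of such a half-line satisfies $\langle p,gv\rangle\ge0$ for all these $g$. If $v$ is not a positive multiple of $p$, then $w=p/\|p\|-v/\|v\|$ satisfies $\langle w,p\rangle>0>\langle w,v\rangle$. For small $\delta>0$, the matrix $g=ww^\top+\delta I$ gives a contradiction. ∎

Larger sets therefore require barriers that vary with the system, although the filter does not.

## 3. Model-free filters with large input sets

### 3.1. Reduction to a first-order system

The first assertion of the next lemma is essentially [1, Lem. 13]. We also need the Lipschitz estimate for $G$.

**Lemma 7.** *Let (1) satisfy Assumption 1, let $g$ be pointwise invertible, and fix an initial value with $(0,\xi(0))\in\mathcal D$. There is $M\ge1$ such that every trajectory satisfies $\|\xi\|,\|\eta\|\le M$ and $\|\beta_k\|\le1-1/M$ for $k<r$. Moreover,*

$$
\dot z=d(t)+G(t,z)u, \tag{5}
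$$

*where $d$ and $G:[0,\omega)\times\mathbb B\to\mathbb R^{m\times m}$ may depend on the trajectory, but*

$$
\|d\|,\ \|G\|,\ \|G^{-1}\|\le M,\qquad \|G(t,z)-G(t',z')\|\le M\big(|t-t'|+\|z-z'\|\big). \tag{6}
$$

*Under Assumption 2 we also have $\langle v,Gv\rangle\ge\|v\|^2/M$ for all $v$.*

*Proof.* All bounds below are uniform over the trajectories. Put $\kappa_k=\phi(\beta_k)$. For $k<r$, equation (2) gives

$$
\dot\beta_k=-\frac{\dot\psi_k}{\psi_k}(\beta_k-\kappa_{k-1})+\frac{\psi_{k+1}}{\psi_k}(\beta_{k+1}-\kappa_k)+\dot\kappa_{k-1}. \tag{7}
$$

Suppose that $\kappa_{k-1}$ and $\dot\kappa_{k-1}$ are bounded, as they are for $k=1$. Then

$$
\tfrac12\tfrac{\rm d}{{\rm d}t}\|\beta_k\|^2\le C_1-C_2\frac{\|\beta_k\|^2}{1-\|\beta_k\|^2}
$$

with constants $C_1,C_2>0$. Hence $\|\beta_k\|$ stays away from $1$, and $\kappa_k$, $\dot\beta_k$ and $\dot\kappa_k$ are bounded. By induction this holds for all $k<r$. Now (2) bounds $\xi$, and Assumption 1, applied to $\xi$ extended by zero, bounds $\eta$.

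Equation (5) holds with

$$
d=\frac{f(\xi,\eta)-y_{\rm ref}^{(r)}}{\psi_r}-\frac{\dot\psi_r}{\psi_r}(\beta_r-\kappa_{r-1})+\dot\kappa_{r-1},
$$

$$
G(t,z)=\frac1{\psi_r}\,g\Big(\xi_1,\dots,\xi_{r-1},\ y_{\rm ref}^{(r-1)}+\psi_r(z-\kappa_{r-1}),\ \eta\Big).
$$

In the last formula, everything except $z$ is evaluated along the trajectory at time $t$. These signals are bounded and have bounded derivatives. The arguments of $g$ thus lie in a fixed compact ball, and the remaining claims follow. ∎

### 3.2. Cones of nearly full aperture

**Theorem 8.** *For every $\varepsilon\in(0,1)$ there is a safe conic filter with $P=\varepsilon\|a\|I$. Each of its values contains a translate of a circular cone of half-angle $\arccos\varepsilon$. The filter remains safe if Assumption 2 is weakened to pointwise invertibility of $g$.*

The idea is to place many spheres near $\mathbb S$, each carrying a different guess of the direction $G^\top z$. A good guess stops the state, but only for a short time, because $G$ changes. We therefore move all spheres inward.

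*Proof. Step 1: Construction.* For $j\ge1$, the maps $\mathbb S\to\mathbb S$ with Lipschitz constant at most $j$ form a compact set in the supremum norm. Choose smooth maps $a_{j,1},\dots,a_{j,k_j}:\mathbb S\to\mathbb S$ such that every map in this set is within $\varepsilon/2$ of one of them. Extend the second index $k_j$-periodically to $\mathbb Z$.

Put $\rho_j=1-2^{-j}$ and $w_j=2^{-j}/10$. Choose smooth functions $\chi_j$ and $\varphi$ with values in $[0,1]$ such that

- $\chi_j=1$ on $[\rho_j,\rho_j+3w_j]$, with support in $(\rho_j-w_j/2,\rho_j+4w_j)$;
- $\varphi=1$ on $[-\frac14,\frac14]$, with support in $(-\frac12,\frac12)$.

Define

$$
a(t,z)=\sum_{j\ge1}\sum_{i\in\mathbb Z}\chi_j(\|z\|)\ \varphi\Big(\frac{k_j(\|z\|+t)}{w_j}-i\Big)\ a_{j,i}\Big(\frac z{\|z\|}\Big),\qquad c=1-\frac{\|a\|^2}b. \tag{8}
$$

The terms have disjoint supports, so $a$ and $\|a\|$ are smooth and $\|a\|\le1$. The input $\mu_0=-a/((1-\varepsilon)b)$ satisfies (4) strictly. Thus the filter is conic, and it contains $\mu_0+\{v\mid\langle a,v\rangle+\varepsilon\|a\|\|v\|\le0\}$.

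*Step 2: Choice of a shell.* Fix a system with invertible $g$, an initial value and an admissible trajectory, and apply Lemma 7. For $p\in\mathbb S$ and $\rho\in[0,1)$ let

$$
\nu(t,\rho,p)=\frac{G(t,\rho p)^\top p}{\|G(t,\rho p)^\top p\|}.
$$

The denominator is at least $1/M$. By (6), $\nu$ is $4M^2$-Lipschitz in each argument. Choose $j$ so large that

$$
j\ge4M^2,\qquad 20M^2w_j\le\varepsilon/2,\qquad 2^j\ge M^2+M+1,\qquad \|z(0)\|\le\rho_j .
$$

This choice does not depend on the trajectory.

*Step 3: The state cannot pass this shell.* Suppose that $\|z(t_0)\|\le\rho_j+w_j$. Pick $i$ such that $a_{j,i}$ is within $\varepsilon/2$ of $\nu(t_0,\rho_j,\cdot)$, and put $R(t)=iw_j/k_j-t$. Adding $k_j$ to $i$ shifts $R$ by $w_j$, so we may assume that $R(t_0)\in[\rho_j+2w_j,\rho_j+3w_j]$. Define $t_1$ by $R(t_1)=\rho_j+w_j$. Then $w_j\le t_1-t_0\le2w_j$.

Consider a time $t\in[t_0,t_1]$ with $t<\omega$ at which

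$$
-\frac{w_j}{4k_j}\le\|z(t)\|-R(t)\le0 .
$$

With $p=z/\|z\|$, we have $a(t,z)=a_{j,i}(p)$ and $b\le2^{-j}$. Moreover, $\nu=\nu(t,\|z\|,p)$ satisfies

$$
\|\nu-a\|\le\varepsilon/2+4M^2(2w_j+3w_j)\le\varepsilon .
$$

For almost every such $t$, admissibility gives

$$
\langle\nu,u\rangle\le\langle a,u\rangle+\varepsilon\|u\|\le1-2^j\le-M(M+1),
$$

and hence

$$
\tfrac{\rm d}{{\rm d}t}\|z\|=\langle p,d\rangle+\|G^\top p\|\,\langle\nu,u\rangle\le-1=\dot R .
$$

So $\|z\|-R$ cannot increase through the interval $[-w_j/(4k_j),0]$. It starts below this interval, and therefore $\|z\|\le R\le\rho_j+3w_j$ on $[t_0,t_1]\cap[0,\omega)$.

If $t_1<\omega$, then $\|z(t_1)\|\le\rho_j+w_j$, and the argument can be repeated from $t_1$. Each repetition advances time by at least $w_j$. Starting from $t_0=0$, we obtain $\|z\|\le\rho_j+3w_j<1$ on $[0,\omega)$. ∎

### 3.3. One free direction

Where $a\ne0$, the cones of Theorem 8 contain no line, and the proof needs $\varepsilon>0$ to absorb the error of the guess. To admit a whole line we need an exact match. We obtain it by twisting the line across thin layers.

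**Theorem 9.** *Let $m\ge2$. There is a safe conic filter whose coefficients depend on $z$ only and each of whose values contains a line. If $y_{\rm ref}$ and the $\psi_k$ are smooth, it has one free direction.*

*For even $m$, one may take any $\lambda_0>0$, any matrix $J$ with $J^\top=-J=J^{-1}$, and*

$$
a=z-\frac{\sin(1/b)}{b}\,Jz,\qquad P=\frac{\|z\|^2I-zz^\top-Jz(Jz)^\top}{b},\qquad c=1-\frac{\lambda_0\|z\|^2}{b}. \tag{9}
$$

*This filter contains $\mathcal U$ if $\lambda_0\le\underline\lambda/\|\psi_r\|_\infty$. For $m=2$ we have $P=0$, so (9) is a half-space filter.*

To see the mechanism, let $m=2$, let $J$ be the rotation by $\pi/2$, and put $h=\sin(1/b)/b$. The filter allows arbitrary multiples of $Jz+hz$. If $G$ is the rotation by an angle $\theta\in(-\pi/2,\pi/2)$, these inputs move the state tangentially on every circle where $h=\tan\theta$. Such circles accumulate at $\mathbb S$, whatever $\theta$ is. The next lemma extends this observation to all $G$ from Lemma 7.

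A *layer* consists of a compact domain $W\subset\mathbb B$ with smooth boundary $S$, a smooth unit tangent field $\tau$ on $S$, and a width $w>0$. Let $\sigma$ be the signed distance to $S$, positive outside $W$. Let $p(z)$ be the nearest point of $S$, and let $n$ be the outer unit normal. We require that $\mathcal N=\{|\sigma|\le w\}$ lies in $\mathbb B$ and in a tubular neighborhood of $S$ on which $\|Dp\|\le2$. Then $(\sigma,p)\in[-w,w]\times S$ are coordinates on $\mathcal N$.

We evaluate $n$ and $\tau$ at $p(z)$ and put $\Pi=I-nn^\top-\tau\tau^\top$. Let $L\ge1$ be a common Lipschitz constant of $z$, $n$, $\tau$ and $Dp$ as functions of $(\sigma,p)$, for the distance $|\sigma-\sigma'|+\|p-p'\|$. For fixed $W$ and $\tau$, all small $w$ are allowed, and one $L$ serves for all of them.

**Lemma 10.** *For each $M\ge1$ there is $\Lambda>0$ with the following property. Let $z$ solve (5) with locally integrable $u$, where (6) holds and $\langle v,Gv\rangle\ge\|v\|^2/M$. Let a layer and a smooth function $h:[-w,w]\to\mathbb R$ be given with*

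$$
h(-w)\le-\Lambda,\qquad h(w)\ge\Lambda,\qquad h'\ge\Lambda L .
$$

*Suppose that, for almost all $t$ with $z(t)\in\mathcal N$,*

$$
\langle n-h(\sigma)\tau,u\rangle+\Lambda\|\Pi u\|\le-\Lambda. \tag{10}
$$

*If $\sigma(z(0))<-w$, then $\sigma(z(t))\le w$ for all $t$.*

The proof is given in the appendix.

*Proof of Theorem 9.* The set $\{\sigma\le w\}$ is a compact subset of $\mathbb B$. By Lemma 7, safety follows if for every $\Lambda$ and every $z(0)\in\mathbb B$ there is a layer for which the hypotheses of Lemma 10 hold along all admissible trajectories.

*Step 1: The filter (9).* Put $h=\sin(1/b)/b$. Since $Pz=PJz=0$ and $\langle z,Jz\rangle=0$, the input $\mu_0=-\lambda_0z/b$ satisfies (4) strictly. The same computation gives the claim about $\mathcal U$. For $z\ne0$ the filter contains the line $\mu_0+\mathbb R(Jz+hz)$. At $z=0$ we have $a=0$, $P=0$ and $c=1$. For smooth $y_{\rm ref}$ and $\psi_k$, this gives (F1) and (F2), respectively.

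For large $j$, consider the spherical shell $\mathcal N_j=\{|1/b-2\pi j|\le1\}$. It is a layer around its middle sphere, with $n=z/\|z\|$, $\tau=Jn$, and $L$ independent of $j$. Put $k=1/b$, so that $h=k\sin k$. On $\mathcal N_j$,

$$
\frac{{\rm d}h}{{\rm d}\sigma}=(\sin k+k\cos k)\,\|z\|k^2\ge\Big(\frac k2-1\Big)\|z\|k^2 .
$$

At the two faces, $h=\pm(2\pi j\pm1)\sin1$. Dividing (4) by $\|z\|$ gives

$$
\langle n-h\tau,u\rangle+k\|z\|\,\|\Pi u\|\le\frac1{\|z\|}-\lambda_0k\|z\| .
$$

Thus all hypotheses of Lemma 10 hold for large $j$.

*Step 2: Arbitrary $m\ge2$.* For odd $m$ the sphere has no unit tangent field, so we use tori. Take a smoothly embedded solid torus in $\mathbb R^m$, diffeomorphic to the product of a circle and a closed $(m-1)$-ball, with $0$ in its interior. Dilate it by rapidly increasing factors and apply the diffeomorphism $x\mapsto x/\sqrt{1+\|x\|^2}$ from $\mathbb R^m$ onto $\mathbb B$. This gives compact domains $W_j\subset\operatorname{int}W_{j+1}$ that exhaust $\mathbb B$. The circle factor provides a unit tangent field $\tau_j$ on $\partial W_j$.

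Choose $w_j\le1/L_j$ so small that the sets $\{|\sigma_j|\le2w_j\}$ are pairwise disjoint layers and the $j$th of them misses $W_{j-1}$. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $\{|\sigma_j|\le w_j\}$ and has support in $\{|\sigma_j|<2w_j\}$. With $h_j=j\sigma_j/w_j$, define

$$
a=\sum_j\chi_j(n_j-h_j\tau_j),\qquad P=\sum_jj\chi_j\Pi_j,\qquad c=1-\sum_j(j+1)\chi_j^2 .
$$

The sums are locally finite, and $\mu_0=-\sum_j(j+1)\chi_jn_j$ satisfies (4) strictly. Where $\chi_j>0$, the filter contains the line $\mu_0+\mathbb R(\tau_j+h_jn_j)$. At all other points, $a=0$, $P=0$ and $c=1$. This gives the line and the free direction as in Step 1.

On $\{|\sigma_j|\le w_j\}$, inequality (4) is (10) with $j$ in place of $\Lambda$. Also $h_j(\pm w_j)=\pm j$ and $h_j'\ge jL_j$. Hence Lemma 10 applies as soon as $j\ge\Lambda$ and $z(0)\in W_{j-1}$. ∎

### 3.4. No filter has two free directions

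For the converse we allow much more than Definition 4 does. The filter may be defined on any relatively open set $\Omega\subseteq\mathbb R_{\ge0}\times\mathbb R^{rm}\times\mathbb R^\ell$, $\ell\ge0$, with points $x=(t,\xi,\zeta)$. Here $\zeta$ is an internal state of the filter, for instance an observer state or a parameter estimate. It obeys

$$
\dot\zeta=\Gamma_0(x)+\Gamma_1(x)u \tag{11}
$$

with smooth $\Gamma_0$ and $\Gamma_1$. Admissible trajectories now evolve in $\Omega$, may start at any time, and satisfy $u\in\mathcal V(x)$.

Fix an even integer $N>1+rm+\ell$. Let $\mathcal G$ be the set of polynomial maps $g$ of degree at most $N$ from $\mathbb R^m$ to the symmetric $m\times m$ matrices such that $g(v)\succeq\kappa(1+\|v\|^N)I$ for some $\kappa>0$ and all $v$. This set is open in the finite-dimensional space of coefficients. It contains $(1+\delta\|v\|^N)I$ for all $\delta>0$. For $g\in\mathcal G$, the system

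$$
y^{(r)}=g\big(y^{(r-1)}\big)u \tag{12}
$$

satisfies Assumptions 1 and 2.

**Theorem 11.** *Let $\mathcal V$ have two free directions on $\Omega$. Then the following holds for (11), (12) and Lebesgue-almost every $g\in\mathcal G$. For every $x_0=(t_0,\xi^0,\zeta^0)\in\Omega$ and every $T>0$, there is an admissible trajectory from $x_0$ that is defined on an interval $[t_0,\omega)$ with $\omega\le t_0+T$, has locally bounded input, and lies in no compact subset of $\Omega$.*

*Proof.* Let $\pi(x)$ denote the first component of $\xi_r$.

*Step 1: For almost every $g$, some Lie bracket changes $\pi$.* Cover the points satisfying (F1) by countably many open sets $O$, each with maps $\mu,X,Y$ as in (F1). The input $X$ contributes to $\dot x$ the vector field $\hat X$ with $\xi_r$-component $g(\xi_r)X$, $\zeta$-component $\Gamma_1X$, and all other components zero. Define $\hat Y$ in the same way, and put

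$$
H_k(x,g)=\pi\big(\operatorname{ad}_{\hat X}^k\hat Y(x)\big),\qquad k\in[N].
$$

We claim that $H=(H_1,\dots,H_N)$ is a submersion on $O\times\mathcal G$. By induction on $k$,

$$
\operatorname{ad}_{\hat X}^k\hat Y=D^k\hat Y[\hat X,\dots,\hat X]-D^k\hat X[\hat X,\dots,\hat X,\hat Y]+R_k,
$$

where $R_k$ involves only derivatives of order less than $k$.

Fix $(x,g)$. Since $gX$ and $gY$ are independent at $x$, there is a linear form $l$ with $l(gX)=1$ and $l(gY)=0$ there. Choose a symmetric matrix $E$ such that $EY(x)$ has first component $1$, and put

$$
g_k(v)=\frac{l(v-\xi_r)^k}{k!}\,E .
$$

Replacing $g$ by $g+\epsilon g_k$ leaves all derivatives of $\hat X$ and $\hat Y$ of order less than $k$ unchanged at $x$. It therefore leaves $H_1,\dots,H_{k-1}$ unchanged. By the bracket formula, it changes $H_k$ by $\epsilon$. So the derivatives of $H$ in the directions $g_1,\dots,g_N$ form a triangular matrix with unit diagonal, which proves the claim.

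Consequently, $H^{-1}(0)$ is contained in a manifold of dimension $1+rm+\ell+\dim\mathcal G-N<\dim\mathcal G$. Its projection to $\mathcal G$ is a null set. From now on, fix $g$ outside these countably many null sets. Then $H(x,g)\ne0$ at every point of every $O$.

*Step 2: Local improvement.* Let $K>0$ and $\Phi(x)=\pi(x)-Kt$. We show that for all $x^*\in\Omega$ and $\theta>0$ there is a neighborhood $O^*$ of $x^*$ with the following property: from each point of $O^*$, an admissible trajectory with bounded input reaches $\{\Phi>\Phi(x^*)\}$ within time $\theta$.

If (F2) holds at $x^*$, choose a constant $u$ for which $\dot\Phi=1$ at $x^*$. Near $x^*$, this input is admitted and gives $\dot\Phi\ge\frac12$. It suffices to apply it for a fixed short time, starting in a small enough neighborhood.

Otherwise $x^*$ lies in one of the sets $O$. Consider the points that can be reached from $x^*$ by following finitely many integral curves of $\pm\hat X$ and $\pm\hat Y$ in $O$. They all have the same time coordinate $t^*$. By the orbit theorem [16], they form an immersed submanifold to which $\hat X$, $\hat Y$ and all their iterated brackets are tangent. Since $H(x^*,g)\ne0$, the restriction of $\pi$ to this submanifold is not maximal at $x^*$. Hence some concatenation of such curves ends at a point with $\Phi>\Phi(x^*)$.

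Apply the admitted inputs $\mu\pm kX$ and $\mu\pm kY$ in the same order, with the durations divided by $k$. After rescaling time by $k$, the vector fields are $\pm\hat X+O(1/k)$ and $\pm\hat Y+O(1/k)$. As $k\to\infty$ and the starting point tends to $x^*$, the trajectory converges to the concatenation and its duration tends to zero. A large $k$ and a small $O^*$ therefore have the required property.

*Step 3: Leaving a compact set.* Let $\mathcal K\subset\Omega$ be compact. Let $\mathcal R$ be the set of points that admissible trajectories with bounded input reach from $x_0$ within time $T$. Suppose that $\mathcal R\subseteq\mathcal K$.

Choose $K>0$ with $KT>\max_{\mathcal K}\pi-\pi(x_0)$, and let $x^*$ maximize $\Phi$ on the closure of $\mathcal R$. From $\Phi(x^*)\ge\Phi(x_0)$ we get $t^*<t_0+T$. Apply Step 2 with $2\theta=t_0+T-t^*$ to a point of $\mathcal R\cap O^*$ whose time coordinate is less than $t^*+\theta$. This yields a point of $\mathcal R$ with $\Phi>\Phi(x^*)$, a contradiction. So $\mathcal K$ can be left within time $T$.

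Finally, exhaust $\Omega$ by compact sets $\mathcal K_j$, $j\ge1$. Concatenate trajectories that end outside $\mathcal K_j$ and last at most $2^{-j}T$. The result has the stated properties. ∎

**Corollary 12.** *Let $y_{\rm ref}$ and the $\psi_k$ be smooth. For $m\ge2$, the largest number of free directions of a safe filter is one. A safe half-space filter exists if and only if $m\le2$.*

*Proof.* Suppose a filter has two free directions, and apply Theorem 11 with $\Omega=\mathcal D$ and $t_0=0$. By Lemma 7, the resulting trajectory has $\sup\|z\|=1$, so the filter is not safe. With Theorem 9, this proves the first claim.

A half-space filter has $m-1$ free directions, so none is safe for $m\ge3$. For $m=2$, use (9). For $m=1$, take $a=z$, $c=1-z^2/b$ and $\mu_0=-z/b$. Then (5) gives $z\dot z\le M+c/M<0$ whenever $|z|$ is close enough to $1$. ∎

### 3.5. Discussion

Theorem 11 shows that both constructions are sharp among smooth filters. For $m\ge3$, Theorem 8 cannot be extended to $\varepsilon=0$, and the line in Theorem 9 cannot be replaced by a plane.

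The theorem concerns all admitted inputs. The input it constructs may grow without bound as $t\to\omega$. Stopping earlier shows that, on $\mathcal D$, bounded admitted inputs bring $b$ arbitrarily close to zero. The theorem does not rule out that projecting one particular bounded nominal input onto a half-space is safe.

Wide cones also give robustness. Suppose the actuator delivers $u+w$ with $\|w\|\le\theta\|u\|$, for a known $\theta<1$. Choose $\varepsilon$ with $\gamma:=1-\theta-\varepsilon(1+\theta)>0$, and command $u=-a/(\gamma b)$ with $a$ from (8). Then $u+w$ is admitted. Thus the model-free margin survives any known relative input error below $100\%$. In [4], such errors are handled with a nominal model.

Our filters establish what is possible, and we do not claim that they are practical. Their coefficients oscillate ever faster near $\mathbb S$, and the proofs assume exact measurements.

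## 4. Example: rigid manipulators

The manipulator in [1, Sec. 4] has $m=7$ inputs. Corollary 12 rules out a half-space filter that is safe for the whole class with $m=7$. However, the input matrix in (12) depends on the highest measured derivative, whereas an inertia matrix depends on the position only. For such systems a half-space is available. The proof uses the standard storage function of passivity-based robot control [17], which also underlies the barriers in [18, 19].

**Proposition 13.** *Let $r=2$ and $q=0$. Let $g=g(y)$ be symmetric positive definite, and let $\|f(y,\dot y)\|\le c_f(y)(1+\|\dot y\|^2)$ for an unknown continuous $c_f$. On the set $\{\|\beta_1\|<1\}$, with $z=\beta_2\in\mathbb R^m$ and $\kappa=\phi(\beta_1)$, admit all inputs with*

$$
\langle z,u\rangle\le(1-\|z\|^2)\exp\big(\|z\|^2+\|\kappa\|^2\big). \tag{13}
$$

*Then, for each initial value in this set, $z$ and $\kappa$ are bounded uniformly over all admissible trajectories.*

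*Proof.* The output stays in a fixed compact set. Put $s=1+\|z\|+\|\kappa\|$, and let $C$ denote constants that depend only on the system, the reference and the funnels. Equations (2) and (7) give $\|\dot y\|+\|\dot\beta_1\|\le Cs$. Also $\|D\phi(\beta_1)\|\le2(1+\|\kappa\|)^2$. Hence $\dot z=d+g(y)u/\psi_2$ with $\|d\|\le Cs^3$.

The function $E=\frac12\psi_2\langle z,g(y)^{-1}z\rangle$ is comparable to $\|z\|^2$ and satisfies

$$
\dot E\le\langle z,u\rangle+Cs^4 .
$$

By (13), the right-hand side is negative once $\|z\|$ exceeds a constant that does not depend on $\kappa$. So $z$ is bounded. Equation (7) then keeps $\|\beta_1\|$ away from $1$, as in the proof of Lemma 7. ∎

In agreement with Proposition 6, the certificate $E$ depends on the unknown inertia, although (13) does not.

## 5. Conclusion

For the system class of [1], the segment of model-free inputs can be enlarged to a cone of any half-angle below $90^\circ$ or, if $m\ge2$, to a set with one unconstrained direction. Two unconstrained directions are impossible for smooth filters, even with a finite-dimensional internal state. For smooth references and funnels, a smooth half-space constraint can therefore be made model-free exactly when $m\le2$. It remains open whether, for $m\ge3$, wide cones can be achieved with coefficients that depend on $\beta_r$ alone.

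## References

[1] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790, 2026.

[2] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions using funnel control. arXiv:2505.17887, 2025.

[3] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62 (2017), 3861–3876.

[4] J. Buch, S.-C. Liao, P. Seiler. Robust control barrier functions with sector-bounded uncertainties. *IEEE Control Syst. Lett.* 6 (2022), 1994–1999.

[5] W. Lavanakul, J. J. Choi, K. Sreenath, C. J. Tomlin. Safety filters for black-box dynamical systems by learning discriminating hyperplanes. arXiv:2402.05279, 2024.

[6] L. Michel, R. de Castro, J. Moyalan, I. Ebrahimi, J.-P. Barbot. Model-free based computations of recursive control barrier function: ultra-local model approach. arXiv:2608.15361, 2026.

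[7] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7 (2002), 471–493.

[8] T. Berger, A. Ilchmann, E. P. Ryan. Funnel control of nonlinear systems. *Math. Control Signals Systems* 33 (2021), 151–194.

[9] J. Kirchhoff. On funnel control with star-shaped funnels. arXiv:2611.13824, 2026.

[10] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6 (1985), 87–91.

[11] S. Drakunov, Ü. Özgüner, P. Dix, B. Ashrafi. ABS control using optimum search via sliding modes. *IEEE Trans. Control Syst. Technol.* 3 (1995), 79–85.

[12] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.* 3 (1983), 243–246.

[13] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* 20 (1947), 279–313.

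[14] N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21 (1971), 193–226.

[15] C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22 (1972), 230–237.

[16] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180 (1973), 171–188.

[17] J.-J. E. Slotine, W. Li. On the adaptive control of robot manipulators. *Int. J. Robotics Res.* 6 (1987), 49–59.

[18] A. Singletary, S. Kolathaya, A. D. Ames. Safety-critical kinematic control of robotic systems. *IEEE Control Syst. Lett.* 6 (2022), 139–144.

[19] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, A. D. Ames. Model-free safety-critical control for robotic systems. *IEEE Robot. Autom. Lett.* 7 (2022), 944–951.

## Appendix

*Proof of Lemma 10.* We construct a nearly flat surface in the layer that is invariant under the free input direction, and show that the state cannot cross it.

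Let $\delta=1/(8M^2)$ and $\Lambda\ge3M^2$; a further lower bound on $\Lambda$ appears in Step 2. Define $\sigma_\pm\in(-w,w)$ by $h(\sigma_\pm)=\pm2M^2$, and put $\mathcal N_0=[\sigma_-,\sigma_+]\times S$. Let $e=\tau+hn$.

For frozen $t$, consider the flow of the vector field $G(t,\cdot)e$. With a prime denoting the derivative along this flow,

$$
\sigma'=A_0+h(\sigma)B_0,\qquad p'=A_1+h(\sigma)B_1, \tag{14}
$$

where

$$
A_0=\langle n,G\tau\rangle,\quad B_0=\langle n,Gn\rangle,\quad A_1=Dp\,G\tau,\quad B_1=Dp\,Gn .
$$

We have $|A_0|\le M$, $B_0\ge1/M$ and $\|B_1\|\le2M$. All four coefficients are Lipschitz in $(t,\sigma,p)$, with a constant bounded by $L$ times a function of $M$.

*Step 1: Trapped points exist.* At $\sigma=\sigma_+$ we have $\sigma'\ge M$, and at $\sigma=\sigma_-$ we have $\sigma'\le-M$. Fix $(t,p)$. The initial values $\sigma\in[\sigma_-,\sigma_+]$ whose orbit leaves $\mathcal N_0$ through the outer face form a nonempty relatively open set. So do those whose orbit leaves through the inner face. These two sets are disjoint, so some orbit stays in $\mathcal N_0$ forever. We call its initial point $(t,\sigma,p)$ *trapped*.

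*Step 2: The trapped points form a flat graph.* Follow the orbits of two trapped points $(t_i,\sigma_i,p_i)$, $i=1,2$, and put

$$
\Delta=\sigma_1-\sigma_2,\qquad D=|t_1-t_2|+\|p_1-p_2\|,\qquad \Delta_h=h(\sigma_1)-h(\sigma_2).
$$

Suppose that $\Delta>\delta D$ initially. As long as this inequality holds, $\Delta_h\ge\Lambda L\Delta$. Since $|h|\le2M^2$ on $\mathcal N_0$, equation (14) gives, almost everywhere,

$$
\Delta'\ge\frac{\Delta_h}M-CL(\Delta+D),\qquad D'\le2M\Delta_h+CL(\Delta+D),
$$

where $C$ depends on $M$ only. Therefore

$$
(\Delta-\delta D)'\ge\Big(\frac{3\Lambda}{4M}-2C\Big(1+\frac1\delta\Big)\Big)L\Delta .
$$

Choose $\Lambda$, depending on $M$ only, so that the factor in front of $L\Delta$ is at least $1$. Then $(\Delta-\delta D)'\ge\Delta-\delta D$. The inequality $\Delta>\delta D$ thus persists and $\Delta$ is unbounded, which is impossible in $\mathcal N_0$.

By symmetry, $|\sigma_1-\sigma_2|\le\delta D$ for any two trapped points. Hence the trapped points form the graph of a $\delta$-Lipschitz function

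$$
\gamma:[0,\omega)\times S\to(\sigma_-,\sigma_+).
$$

The orbit of (14) through a point of the graph remains in the graph for all positive flow times. It also does so for small negative flow times, because the graph does not meet the faces of $\mathcal N_0$.

*Step 3: The solution of (5) cannot cross the graph.* Suppose that the assertion fails. Then there is a compact time interval during which $z$ stays in $\mathcal N_0$ and passes from $\sigma_-$ to $\sigma_+$. On this interval,

$$
V(t)=\sigma(t)-\gamma(t,p(t))
$$

is absolutely continuous and changes from negative to positive.

Decompose the input as $u=se-\lambda n+v$, where

$$
s=\langle\tau,u\rangle,\qquad \lambda=-\langle n-h\tau,u\rangle,\qquad v=\Pi u .
$$

The function $s$ is integrable, and (10) says that $\lambda\ge\Lambda(1+\|v\|)$. Equation (5) becomes

$$
\dot z=s\,Ge+F,\qquad F=d-\lambda Gn+Gv .
$$

Fix a time $t$ at which $V$ and $z$ are differentiable and these relations hold. Let $(\bar\sigma,\bar p)(\cdot)$ be the orbit of (14), frozen at $t$, that starts at $(\gamma(t,p(t)),p(t))$. By Step 2, for small $\epsilon>0$ and $s=s(t)$,

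$$
\gamma\big(t+\epsilon,p(t+\epsilon)\big)\ge\bar\sigma(\epsilon s)-\delta\big(\epsilon+\|p(t+\epsilon)-\bar p(\epsilon s)\|\big).
$$

Letting $\epsilon\to0$ gives

$$
\dot V\le\dot\sigma-s\bar\sigma'(0)+\delta\big(1+\|\dot p-s\bar p'(0)\|\big).
$$

The values of the vector field (14) at $(\sigma,p)$ and at $(\gamma,p)$ differ by at most $K|V|$, for a finite constant $K$ independent of $t$. Hence

$$
\dot V\le2K|s||V|+\langle n,F\rangle+\delta(1+2\|F\|).
$$

Now $\langle n,F\rangle\le M(1+\|v\|)-\lambda/M$ and $\|F\|\le M(1+\|v\|+\lambda)$. Since $\Lambda\ge3M^2$, it follows that

$$
\dot V\le2K|s||V|+2M(1+\|v\|)-\frac{3\lambda}{4M}\le2K|s||V| .
$$

By Grönwall's inequality, $V$ cannot become positive after its last zero. This contradiction proves the lemma. ∎
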